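# AN EXACT CONVERGENCE CRITERION FOR SHEHU'S INERTIAL METHOD WITH BOUNDED PARAMETERS UNDER A CONVEXITY CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Shehu proved weak convergence in Hilbert spaces of an inertial Krasnoselskii-Mann iteration with inertial factors $\theta_n\in[0,1]$ and relaxation parameters $\alpha_n,\beta_n$, under monotonicity assumptions and uniform bounds. We study the same iteration for arbitrary $\alpha_n,\beta_n\in[0,1]$ and bounded $\theta_n\ge0$ that satisfy $\alpha_n(1+\theta_{n+1})\le1$ or a weaker convexity condition. For such parameters, the iteration converges weakly to a fixed point, for all nonexpansive mappings with fixed points, if and only if $\sum\lambda_n(1-\lambda_n)=\infty$. Here $\lambda_n$ is an explicit effective relaxation parameter. The criterion holds in Hilbert spaces and in uniformly convex Banach spaces. In any normed space, if a fixed point exists, the residual of the last iterate is $O(\tau_n^{-1/2})$, where $\tau_n$ is the $n$th partial sum of the series. This worst-case order is sharp for every such parameter sequence with $\tau_n\to\infty$.

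Keywords and phrases: Nonexpansive Mappings, Inertial Krasnoselskii-Mann Iteration, Weak Convergence, Last-Iterate Rate, Markov Chains.

2020 Mathematics Subject Classification: 47H09, 47J26, 60J10, 65K15.

## 1. INTRODUCTION

Let $C$ be a nonempty convex subset of a real normed space $X$. We consider a nonexpansive mapping $T:C\to C$, that is,
$$\|Tx-Ty\|\le\|x-y\|\quad\forall x,y\in C,$$
and write $F(T):=\{x\in C: Tx=x\}$.

The Krasnoselskii-Mann iteration for finding a point of $F(T)$ is
$$x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n,\qquad\beta_n\in[0,1].\tag{1}$$
Its behaviour is governed by the series $\sum\beta_n(1-\beta_n)$. Reich [14] proved weak convergence when this series diverges, $F(T)\neq\emptyset$, $C$ is closed, and $X$ is a uniformly convex Banach space with a Fréchet differentiable norm. Cominetti, Soto and Vaisman [6] proved, in every normed space, that
$$\|x_{n+1}-Tx_{n+1}\|\le\operatorname{diam}(C)\Big(\pi\sum_{k=1}^n\beta_k(1-\beta_k)\Big)^{-1/2}.$$

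Shehu [16] introduced the following inertial version of (1), with $x_0=x_1$:
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big((1-\beta_n)w_n+\beta_nTw_n\big).\end{cases}\tag{2}$$
For $\alpha_n=1$ it is the method studied in [2, 12, 13]. When $C=X$ is a Hilbert space and $F(T)\ne\emptyset$, Shehu obtained weak convergence and $\min_{k\le n}\|w_k-Tw_k\|^2=O(1/n)$ under the conditions

(S1) $0\le\theta_n\le\theta_{n+1}\le1$;

(S2) $0<\alpha\le\alpha_n\le\alpha_{n+1}\le\frac1{2+\delta}$, with $\delta>0$;

(S3) $0<\beta\le\beta_n\le\gamma<1$.

Iteration (2) belongs to the family of methods with two extrapolations of Dong, Cho and Rassias [9]. The closest later work is the Hilbert space analysis of that family by Cortild and Peypouquet [7]. In the notation of (2), they require that $\theta_n\le1$, that $\{\alpha_n\theta_n\}$ be nondecreasing, that $\alpha_n\beta_n$ stay away from $0$ and $1$, and that consecutive parameters satisfy a strict inequality. Their rate for nonexpansive mappings again concerns the best iterate. Fast last-iterate rates are known in Hilbert spaces for special schedules, whose extrapolation factors grow with the iteration count or the horizon [3, 17].

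Our aim is to find the series that governs (2), without any monotonicity or positive lower bounds on the parameters. We assume, for all $n\ge1$:

(a) $\alpha_n,\beta_n\in[0,1]$ and $\theta_n=\kappa_nb_n$, where $\kappa_n\in[0,1]$ and $0\le b_n\le b<\infty$;

(b) $\alpha_n(1+b_{n+1})\big(\beta_n+(1-\beta_n)\kappa_n\big)\le1$.

We call (b) the convexity condition, because it keeps $w_n$ in $C$. The choice $\kappa_n=1$, $b_n=\theta_n$ allows every bounded sequence $\theta_n\ge0$ with
$$\alpha_n(1+\theta_{n+1})\le1.\tag{3}$$
In particular, all sequences $\theta_n\in[0,1]$, $\alpha_n\in[0,\frac12]$, $\beta_n\in[0,1]$ are allowed. Define
$$t_n:=\sum_{k=n}^\infty\prod_{j=n}^k\alpha_j\theta_j,\qquad\lambda_n:=\alpha_n\beta_n(1+t_{n+1}),\qquad\tau_n:=\sum_{k=1}^n\lambda_k(1-\lambda_k).\tag{4}$$
Sums like $t_n$ were used for inertial methods by Attouch and Cabot [1].

Under (a) and (b), we show that $\tau_n\to\infty$ is necessary and sufficient for weak convergence to a fixed point, for all nonexpansive mappings with fixed points in uniformly convex Banach spaces. We also show that the worst-case residual of the last iterate has order $(1+\tau_n)^{-1/2}$, with constants depending only on $b$, and that the upper bound holds in every normed space. This contains the convergence theorem of [16] and removes the minimum from its rate. It does not contain all of [7], which also treats errors, families of mappings, and some parameters that violate (b).

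Inertial iterates are usually viewed as affine combinations of earlier points [5]. Under (b) they are convex combinations, whose weights come from a Markov chain with three states. This lets us extend the probabilistic comparison of [6] from independent trials to dependent ones. We handle the dependence with the martingale approximation of Sethuraman and Varadhan [15].

Section 2 contains the auxiliary results. The convergence criterion is proved in Section 3 and the rates in Section 4. Section 5 gives closing comments.

## 2. PRELIMINARIES

The first two lemmas turn vanishing residuals into weak convergence.

**Lemma 1:** (Browder [4]) Let $X$ be a uniformly convex Banach space, $C$ closed and convex, and $T:C\to C$ nonexpansive. If $u_n\in C$, $u_n\rightharpoonup u$ and $\|u_n-Tu_n\|\to0$, then $u\in F(T)$.

Results like the next one usually assume smoothness of $X$ or a Kadec-Klee dual [10, 14]. We include a proof that needs neither. Its first step is Reich's argument [14], and its last step is Kakutani's doubling argument [11].

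**Lemma 2:** Let $X,C,T$ be as in Lemma 1, and let $\{x_n\}\subset C$ be bounded with $\|x_n-Tx_n\|\to0$. Suppose that there are nonexpansive mappings $S_{l,n}:C\to C$, $l\le n$, such that
$$\varepsilon_l:=\sup_{n\ge l}\|S_{l,n}x_l-x_n\|\to0,\qquad\|S_{l,n}u-u\|\le(n-l)\|Tu-u\|\quad\forall u\in C.\tag{5}$$
Then $\{x_n\}$ converges weakly to a point of $F(T)$.

**Proof:** *Step 1.* Let $p,z\in F(T)$, $t\in(0,1)$ and $y_n:=tx_n+(1-t)p$. We claim that $\lim\|y_n-z\|$ exists.

By (5), $S_{l,n}$ fixes $p$ and $z$. Hence $\|x_n-p\|\le\|x_l-p\|+\varepsilon_l$ for $n\ge l$, so $r:=\lim\|x_n-p\|$ exists. Put
$$u:=\frac{S_{l,n}y_l-p}{t},\qquad v:=\frac{x_n-S_{l,n}y_l}{1-t}.$$
As $n\ge l\to\infty$, both vectors have norm at most $r+o(1)$, while $\|tu+(1-t)v\|=\|x_n-p\|\to r$. Uniform convexity gives $S_{l,n}y_l-y_n=t(1-t)(u-v)\to0$. Since $\|S_{l,n}y_l-z\|\le\|y_l-z\|$, the claim follows. This step uses neither completeness of $X$ nor closedness of $C$.

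*Step 2.* By reflexivity and Lemma 1, it suffices to show that any two sequential weak cluster points of $\{x_n\}$ coincide. Both lie in $F(T)$, and after a translation we may call them $0$ and $q$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ along which $x_n\rightharpoonup0$.

For $d\ge2$, let $X_d$ be the space of bounded families $y=(y_{n_1,\dots,n_d})$ in $X$, modulo null families, with the norm
$$\|y\|_d:=\lim_{n_d,\mathcal U}\cdots\lim_{n_1,\mathcal U}\|y_{n_1,\dots,n_d}\|.$$
This is an ultrapower of $X$. It contains $X$ as the constant families, and it is uniformly convex with a modulus independent of $d$. The mappings $T$ and $S_{l,n}$ act coordinatewise on $C$-valued families, remain nonexpansive, and still satisfy (5). Thus Step 1 applies in $X_d$. The families $Y_i:=(x_{n_i})$ are fixed points of the extended $T$, whose fixed point set is convex by strict convexity.

Put $L_j:=\|Y_1+\dots+Y_j+(d-j)q\|_d$ for $0\le j\le d$. Given $j\ge1$, let $W:=Y_1+\dots+Y_{j-1}+(d-j)q$. Then $W/(d-1)$ is a fixed point. Step 1, with $t=1/d$ and $z=0$, shows that $\lim_n\|x_n+W\|_d$ exists.

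Since $W$ depends only on $n_1,\dots,n_{j-1}$, taking this limit along $\mathcal U$ gives $L_j$. Along a subsequence converging weakly to $q$, weak lower semicontinuity shows that the limit is at least $\|q+W\|_d=L_{j-1}$. Therefore
$$a_d:=\|Y_1+\dots+Y_d\|_d=L_d\ge L_0=d\|q\|.$$

*Step 3.* In $X_{2d}$, both $U:=Y_1+\dots+Y_d$ and $U':=Y_{d+1}+\dots+Y_{2d}$ have norm $a_d$. For every $y\in X$ we have $\lim_{n,\mathcal U}\|y-x_n\|\ge\|y\|$. Applying this to $n_1,\dots,n_d$ in turn gives $\|U'-U\|_{2d}\ge a_d$. By uniform convexity, $a_{2d}=\|U+U'\|_{2d}\le2ca_d$, with $c<1$ independent of $d$. Hence $a_{2^k}/2^k\to0$, and $q=0$. ∎

From now on (a) and (b) are assumed, and
$$B:=1+b,\qquad\rho:=b/B<1.$$
Let $c_n(0):=0$, $c_n(1):=b_n$ and $c_n(2):=\theta_n$. For iteration (2), define functions on $\{0,1,2\}$ by
$$\xi_n(i):=x_n+c_n(i)(x_n-x_{n-1}),\qquad\eta_n(i):=\begin{cases}\xi_n(i),&i=0,1,\\ Tw_n,&i=2.\end{cases}$$
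Thus $\xi_n(0)=x_n$, and $\xi_n(2)=w_n$ lies on the segment joining $\eta_n(0)$ and $\eta_n(1)$. For a matrix $P$ and a function $f$, we write $(Pf)(i):=\sum_jP(i,j)f(j)$.

**Lemma 3:** We have $0\le t_n\le b_n$ and $0\le\lambda_n\le1$. There are stochastic matrices $P_n,R_n$ and probability vectors $\mu_n$ on $\{0,1,2\}$, depending only on the parameters, with the following properties.

(i) For $x_0=x_1\in C$, iteration (2) is well defined, $\xi_n$ and $\eta_n$ take values in $C$, and $\xi_{n+1}=P_n\eta_n$.

(ii) $\mu_{n+1}P_n=\mu_n$ and $\mu_n(2)=\lambda_n$.

(iii) For all $i,i'$,
$$P_n(i,\cdot)=\tfrac1BP_n(1,\cdot)+\rho R_n(i,\cdot),\qquad\sum_jP_n(i,j)P_n(i',j)\ge\frac1{3B}.$$

**Proof:** Since $\kappa_n\le\beta_n+(1-\beta_n)\kappa_n$, condition (b) gives $\alpha_n\theta_n(1+b_{n+1})\le b_n$. By induction on the number of terms, every partial sum of $t_n$ is at most $b_n$. Hence $t_n\le b_n$ and
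$$t_n=\alpha_n\theta_n(1+t_{n+1}).\tag{6}$$
For $c\in[0,b_{n+1}]$ put
$$\pi_n^c(1):=(1+c)\alpha_n(1-\beta_n)\kappa_n,\qquad\pi_n^c(2):=(1+c)\alpha_n\beta_n,\qquad\pi_n^c(0):=1-\pi_n^c(1)-\pi_n^c(2).$$
By (b), this is a probability vector. Set $P_n(i,\cdot):=\pi_n^{c_{n+1}(i)}$ and $\mu_n:=\pi_n^{t_{n+1}}$. Then $\lambda_n=\mu_n(2)\in[0,1]$.

By (2),
$$x_{n+1}-x_n=\alpha_n(1-\beta_n)\kappa_n\big(\eta_n(1)-x_n\big)+\alpha_n\beta_n\big(\eta_n(2)-x_n\big).$$
It follows that $x_{n+1}+c(x_{n+1}-x_n)=\sum_j\pi_n^c(j)\eta_n(j)$. Since $\xi_1\equiv x_1$, induction gives (i).

The vector $\pi_n^c$ is affine in $c$, and $\sum_i\mu_{n+1}(i)c_{n+1}(i)=t_{n+1}$ by (6). This gives (ii).

If $0\le c\le c'\le b_{n+1}$, then $\pi_n^c\ge\pi_n^{c'}/B$ entrywise. Taking $c'=b_{n+1}$ gives the decomposition in (iii). Finally,
$$\sum_j\pi_n^c(j)\pi_n^{c'}(j)\ge\frac1B\sum_j\pi_n^{c'}(j)^2\ge\frac1{3B}.\qquad∎$$

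**Definition:** A *chain started at time $n$* is a Markov chain $Z_n,Z_{n-1},\dots,Z_1$ on $\{0,1,2\}$ in which the transition from $Z_{k+1}$ to $Z_k$ has matrix $P_k$. Let $m$ be the indicator function of the state $2$. The *counts* of the chain are $N_k:=\sum_{j=k}^nm(Z_j)$.

Time runs downwards, and $N_k$ counts applications of $T$. We write $\operatorname{osc}f:=\max f-\min f$ for real $f$, and $\operatorname{Var}Y:=\mathbb E\|Y-\mathbb EY\|^2$ for $Y$ with values in a Hilbert space. The next estimates are known. The lower bound in (ii) and its proof are from [15].

**Lemma 4:** Let $Z$ be a chain started at time $n$ with any initial law.

(i) For real $f$, $\operatorname{osc}P_kf\le\rho\operatorname{osc}f$. For $f$ with values in a Hilbert space and $k<n$,
$$\operatorname{Var}(P_kf)(Z_{k+1})\le\rho\operatorname{Var}f(Z_k).$$

(ii) For real functions $f_1,\dots,f_n$,
$$\frac1{4B}\sum_{k=1}^n\operatorname{Var}f_k(Z_k)\le\operatorname{Var}\sum_{k=1}^nf_k(Z_k)\le4B\sum_{k=1}^n\operatorname{Var}f_k(Z_k).$$

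**Proof:** By Lemma 3(iii), $P_kf-\rho R_kf$ is constant, which gives the first assertion. For the second we may assume $\mathbb Ef(Z_k)=0$. Since $\rho R_k\le P_k$ entrywise,
$$\operatorname{Var}(P_kf)(Z_{k+1})\le\rho^2\,\mathbb E(R_k\|f\|^2)(Z_{k+1})\le\rho\,\mathbb E\|f(Z_k)\|^2.$$

By (i) and the Markov property,
$$|\operatorname{Cov}(f_j(Z_j),f_k(Z_k))|\le\tfrac12\rho^{|j-k|/2}\big(\operatorname{Var}f_j(Z_j)+\operatorname{Var}f_k(Z_k)\big).$$
The upper bound in (ii) follows, because $(1+\sqrt\rho)/(1-\sqrt\rho)\le4B$.

For the lower bound, let $g_1:=f_1$ and $g_{k+1}:=f_{k+1}+P_kg_k$. Then
$$\sum_{k=1}^nf_k(Z_k)=g_n(Z_n)+\sum_{k=1}^{n-1}\big(g_k(Z_k)-(P_kg_k)(Z_{k+1})\big).\tag{7}$$
The terms on the right are uncorrelated. By (i), the one with index $k$ has variance at least $\frac1B\operatorname{Var}g_k(Z_k)$. It remains to note that $\operatorname{Var}f_{k+1}(Z_{k+1})\le2\operatorname{Var}g_{k+1}(Z_{k+1})+2\operatorname{Var}g_k(Z_k)$. ∎

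Define $h_1:=0$ and $h_{k+1}:=P_k(m+h_k)$. Since $\rho(1+b)=b$, induction and Lemma 4(i) give
$$h_k(i)=\mathbb E\Big[\sum_{j<k}m(Z_j)\,\Big|\,Z_k=i\Big]\le k-1,\qquad\operatorname{osc}h_k\le b.\tag{8}$$
Put $r_k:=\|w_k-Tw_k\|$, so that $r_1=\|x_1-Tx_1\|$. We have $\|Tw_k-x_1\|\le\|w_k-x_1\|+r_1$. Hence Lemma 3(i) and induction give
$$\|\xi_k(i)-x_1\|\le r_1h_k(i),\qquad\|\eta_k(i)-x_1\|\le r_1\big(m(i)+h_k(i)\big).\tag{9}$$

**Definition:** Let $Z,Z'$ be independent chains started at times $n,n'$, with counts $N_k,N_k'$. They *meet* at a time $k\le\min\{n,n'\}$ if $Z_k=Z_k'$ and $N_k=N_k'$. We denote by $G$ the event that they never meet.

The following lemma extends the fox-and-hare comparison of [6].

**Lemma 5:** If $Z_n=i$ and $Z'_{n'}=i'$, then
$$\|\eta_n(i)-\eta_{n'}(i')\|\le r_1\,\mathbb E\big[|N_1-N_1'|\mathbf 1_G\big].\tag{10}$$
If $C$ is bounded, then also
$$\|\eta_n(i)-\eta_{n'}(i')\|\le\operatorname{diam}(C)\,\mathbb P(G).\tag{11}$$

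**Proof:** We use induction on $n+n'$, and may assume $(n,i)\ne(n',i')$. Note that (11) is trivial when $\mathbb P(G)=1$.

*Case 1: $i=i'=2$.* By symmetry let $n>n'$. The chains do not meet at time $n'$, because $Z_{n'}=2$ forces $N_{n'}\ge2>N'_{n'}$.

If $n'=1$, then $\mathbb P(G)=1$, and (9) gives $\|Tw_n-Tx_1\|\le r_1h_n(2)=r_1\mathbb E(N_1-N_1')$. If $n'>1$, Lemma 3(i) gives
$$\|Tw_n-Tw_{n'}\|\le\|w_n-w_{n'}\|\le\mathbb E\|\eta_{n-1}(Z_{n-1})-\eta_{n'-1}(Z'_{n'-1})\|.$$
Deleting the initial state of each chain lowers both counts by one, so it changes neither $G$ nor $N_1-N_1'$. We conclude by the induction hypothesis, conditionally on $Z_{n-1}$ and $Z'_{n'-1}$.

*Case 2: $i$ and $i'$ are not both $2$.* By symmetry we may assume that $i\ne2$, and that $i'=2$ or $n\ge n'$. The chains do not meet at time $n$. This is clear if $n\ge n'$, and otherwise $N_n=0<N_n'$.

If $n=1$, then $\mathbb P(G)=1$, $\eta_1(i)=x_1$ and $N_1=0$, so (10) follows from (9). If $n>1$, then $\eta_n(i)=\mathbb E\eta_{n-1}(Z_{n-1})$. Deleting the initial state of $Z$ changes neither $G$ nor $N_1-N_1'$. We conclude by convexity of the norm and the induction hypothesis. ∎

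The next lemma is the main estimate.

**Lemma 6:** Let $Z,Z'$ be independent chains, both started at time $n$.

(i) For all initial laws, $\mathbb E[|N_1-N_1'|\mathbf 1_G]\le8B^2$.

(ii) If $Z_n$ has law $\mu_n$ and $\tau_n>0$, then $\mathbb P(G)\le67B^{5/2}/\sqrt{\tau_n}$.

**Proof:** Let $\mathcal F_k$ be generated by $Z_j,Z_j'$ for $k\le j\le n$. Put
$$\Delta_k:=N_k-N_k',\qquad M_k:=\mathbb E[\Delta_1\mid\mathcal F_k]=\Delta_k+h_k(Z_k)-h_k(Z_k').$$
Then $M_n,M_{n-1},\dots,M_1$ is a martingale, and $|M_k-\Delta_k|\le b$ by (8). Also $|\Delta_n|\le1$ and $|\Delta_{k-1}-\Delta_k|\le1$.

Fix an integer $L\ge1$. Let $\sigma$ be the largest $k\le n$ such that the chains meet at $k$, or $|\Delta_k|=L$, or $k=1$. Then $\{\sigma<k\}\in\mathcal F_k$ and $|\Delta_\sigma|\le L$.

Let $J$ be the number of $k\in(\sigma,n]$ with $\Delta_k=0$. On the event $\{\sigma<k,\ \Delta_k=0\}$, Lemma 3(iii) shows that the chains meet at $k-1$ with conditional probability at least $1/(3B)$. Hence
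$$\mathbb EJ\le3B\sum_{k=2}^n\mathbb P(\sigma=k-1)\le3B.$$
With $s_k:=\operatorname{sgn}\Delta_k$ and $\operatorname{sgn}0=0$, we have
$$s_\sigma M_\sigma=s_nM_n+\sum_{\sigma<k\le n}s_k(M_{k-1}-M_k)+\sum_{\sigma<k\le n}(s_{k-1}-s_k)M_{k-1}.$$
The first term is at most $B$, and the first sum has mean zero. A term of the second sum vanishes unless $\{|\Delta_k|,|\Delta_{k-1}|\}=\{0,1\}$. There are at most $2J+1$ such terms, and each is at most $B$. Thus $\mathbb E[s_\sigma M_\sigma]\le6B^2+2B$.

Since $|\Delta_\sigma|\le s_\sigma M_\sigma+b$ and $|M_\sigma|\le|\Delta_\sigma|+b$, we obtain
$$\max\{\mathbb E|\Delta_\sigma|,\ \mathbb E|M_\sigma|\}\le6B^2+4B-2\le8B^2.\tag{12}$$
If $L>n$, then $\sigma=1$ on $G$. This proves (i).

For (ii), we may assume $\sqrt{\tau_n}\ge67B^{5/2}$. Let $v_k(i)$ be the variance of $m+h_{k-1}$ under $P_{k-1}(i,\cdot)$. By (8), $0\le v_k\le B^2/4$. Put
$$A:=\sum_{k=2}^nv_k(Z_k),\qquad V:=\mathbb EA.$$
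Identity (7) with $f_k=m$ gives $\operatorname{Var}N_1=\operatorname{Var}(m+h_n)(Z_n)+V$. By Lemma 3(ii), $\operatorname{Var}m(Z_k)=\lambda_k(1-\lambda_k)$. Lemma 4(ii) therefore yields
$$V\ge\frac{\tau_n}{4B}-\frac{B^2}4\ge\frac{\tau_n}{8B},\qquad\operatorname{Var}A\le4B\sum_{k=2}^n\mathbb Ev_k(Z_k)^2\le B^3V.\tag{13}$$
By independence, $\mathbb E[(M_{k-1}-M_k)^2\mid\mathcal F_k]=v_k(Z_k)+v_k(Z_k')$. Orthogonality of martingale increments and (12) give
$$\mathbb E[A\mathbf 1_{\{\sigma=1\}}]\le\mathbb E\sum_{\sigma<k\le n}v_k(Z_k)\le\mathbb EM_\sigma^2\le8B^2(L+b).\tag{14}$$
On $G$, either $|\Delta_\sigma|=L$ or $\sigma=1$. By (12)–(14) and the inequalities of Markov and Chebyshev,
$$\begin{aligned}\mathbb P(G)&\le\mathbb P(|\Delta_\sigma|=L)+\mathbb P(\sigma=1,\ A\ge V/2)+\mathbb P(A<V/2)\\&\le\frac{8B^2}L+\frac{16B^2(L+b)}V+\frac{4B^3}V.\end{aligned}$$
Choosing $L=\lceil\sqrt{V/2}\,\rceil$ and using (13), we get
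$$\mathbb P(G)\le\frac{16\sqrt2B^2}{\sqrt V}+\frac{20B^3}V\le\frac{64B^{5/2}}{\sqrt{\tau_n}}+\frac{160B^4}{\tau_n}\le\frac{67B^{5/2}}{\sqrt{\tau_n}}.\qquad∎$$

## 3. WEAK CONVERGENCE ANALYSIS

We now characterize the parameter sequences, among those satisfying (a) and (b), for which (2) always converges to a fixed point.

**Theorem 1:** Let $\{\alpha_n\}$, $\{\beta_n\}$ and $\{\theta_n\}$ satisfy

(a) $\alpha_n,\beta_n\in[0,1]$ and $\theta_n=\kappa_nb_n$, where $\kappa_n\in[0,1]$ and $0\le b_n\le b<\infty$;

(b) $\alpha_n(1+b_{n+1})(\beta_n+(1-\beta_n)\kappa_n)\le1$.

Define $\lambda_n$ by (4). Then the following statements are equivalent.

(i) $\sum_{n=1}^\infty\lambda_n(1-\lambda_n)=\infty$.

(ii) Whenever $C$ is a closed convex subset of a uniformly convex Banach space, $T:C\to C$ is nonexpansive, $F(T)\neq\emptyset$ and $x_0=x_1\in C$, the sequences $\{x_n\}$ and $\{w_n\}$ of (2) converge weakly to the same point of $F(T)$.

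(iii) For every rotation $T$ of the Euclidean plane and every $x_0=x_1$, the sequence $\{x_n\}$ of (2) converges to a point of $F(T)$.

**Proof:** *(i) implies (ii).* Put $e_n:=\max_{i,j}\|\eta_n(i)-\eta_n(j)\|$. Since $w_n$ lies between $\eta_n(0)$ and $\eta_n(1)$,
$$\max_i\|\xi_n(i)-x_n\|\le e_n,\qquad\|w_n-Tw_n\|\le e_n,\qquad\|x_n-Tx_n\|\le2e_n.\tag{15}$$
The last bound uses $\|x_n-Tx_n\|\le\|x_n-Tw_n\|+\|w_n-x_n\|$.

Suppose first that $C$ is bounded, and let $D:=\operatorname{diam}(C)$. Let $Z_n$ have law $\mu_n$ and let $Z_n'=j$. When $\tau_n>0$, (11) and Lemma 6(ii) give
$$\mathbb E\|\eta_n(Z_n)-\eta_n(j)\|\le67B^{5/2}D/\sqrt{\tau_n}\qquad(j=0,1,2).$$
By the triangle inequality,
$$e_n\le\frac{134B^{5/2}D}{\sqrt{\tau_n}}.\tag{16}$$
For general $C$ and $z\in F(T)$, the set $\{x\in C:\|x-z\|\le\|x_1-z\|\}$ is convex and invariant under $T$. By Lemma 3(i) it contains all values of $\xi_n$ and $\eta_n$. Hence $\{x_n\}$ is bounded, and (16) holds with $D=2\|x_1-z\|$. So far the argument is valid in any normed space. By (i), $e_n\to0$.

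Next we compare two solutions of (2) for $n\ge l$, marking the second with a hat. Put $\psi_n(i):=\|\xi_n(i)-\hat\xi_n(i)\|$. Nonexpansiveness and the identity $\xi_{n+1}=P_n\eta_n$ give $\psi_{n+1}\le P_n\psi_n$, and thus
$$\|\eta_n(i)-\hat\eta_n(i)\|\le\psi_n(i)\le(P_{n-1}\cdots P_l\psi_l)(i),\qquad n\ge l.\tag{17}$$

For $u\in C$, restart (2) at time $l$ from $\hat x_{l-1}=\hat x_l=u$, and define $S_{l,n}u:=\hat x_n$. The shifted parameter sequences satisfy (a) and (b) with the same $b$, so Section 2 applies to the restarted iteration. Since $\hat\xi_l\equiv u$, (17) shows that $S_{l,n}:C\to C$ is nonexpansive. By (15) and (17),
$$\|S_{l,n}x_l-x_n\|\le e_l.$$
By (8) and (9), $\|S_{l,n}u-u\|\le(n-l)\|Tu-u\|$.

Lemma 2 now shows that $\{x_n\}$ converges weakly to a point of $F(T)$. By (15), $\{w_n\}$ has the same weak limit.

*(ii) implies (iii).* This is a special case.

*(iii) implies (i).* Identify the plane with $\mathbb C$. Let $T$ be multiplication by the unit complex number $\zeta$ with argument $\varphi$, and let $x_0=x_1=1$. Iterating Lemma 3(i) gives $x_n=\mathbb E\zeta^{N_1}$, where the chain is started at $Z_n=0$.

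For $k<n$, the function $P_{n-1}\cdots P_km$ has value $\mathbb P(Z_k=2)$ at $0$, mean $\lambda_k$ under $\mu_n$, and oscillation at most $\rho^{n-k}$. Hence
$$\operatorname{Var}m(Z_k)\le\lambda_k(1-\lambda_k)+\rho^{n-k}.$$
As $m(Z_n)=0$ and $\sum_{j\ge1}\rho^j=b$, Lemma 4(ii) gives $\operatorname{Var}N_1\le4B(\tau_n+b)$. Consequently,
$$|x_n|\ge\mathbb E\cos\big(\varphi(N_1-\mathbb EN_1)\big)\ge1-2B\varphi^2(\tau_n+b).\tag{18}$$
If (i) fails, then $\tau:=\sup_n\tau_n<\infty$. For $\varphi=(4B(\tau+B))^{-1/2}\in(0,\frac12]$, we have $F(T)=\{0\}$ and $|x_n|\ge\frac12$ for all $n$. Thus (iii) fails. ∎

In many cases the criterion can be read off directly from the parameters.

**Corollary 1:** Let $\alpha_n,\beta_n\in[0,1]$. In each of the following cases, (a) and (b) hold, and statement (ii) of Theorem 1 is equivalent to divergence of the series indicated.

(I) $\{\theta_n\}$ is bounded and nonnegative, (3) holds, and $\sup_n\alpha_n\beta_n(1+\theta_{n+1})<1$. The series is $\sum\alpha_n\beta_n$.

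(II) $\theta_n\in[0,1]$, $\alpha_n\le\frac12$ and $\inf_n\alpha_n\beta_n>0$. The series is $\sum\big(1-\alpha_n(\beta_n+\theta_n)\big)$.

(III) $\alpha_n=1$, $0\le\theta_n\le\theta$ for some $\theta\in(0,1)$, and $\beta_n\le\big(\frac{1-\theta}{1+\theta}\big)^2$. The series is $\sum\beta_n$.

**Proof:** In (I) and (II), take $\kappa_n=1$ and $b_n=\theta_n$. In (III), take $b_n=2\theta/(1-\theta)$ and $\kappa_n=\theta_n/b_n\le(1-\theta)/2$. Then
$$\beta_n+(1-\beta_n)\kappa_n\le\frac{(1-\theta)^2+2\theta(1-\theta)}{(1+\theta)^2}=\frac1{1+b_{n+1}},$$
so (b) holds.

By Lemma 3, $\alpha_n\beta_n\le\lambda_n\le\alpha_n\beta_n(1+b_{n+1})$. In (I) and (III), the upper bound has supremum less than $1$. Hence $\lambda_n(1-\lambda_n)$ lies between two positive constant multiples of $\alpha_n\beta_n$.

In (II), $\inf\lambda_n>0$, so the criterion is $\sum(1-\lambda_n)=\infty$. Put $u_n:=1-t_n\in[0,1]$. By (4) and (6),
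$$1-\lambda_n=(1-2\alpha_n\beta_n)+\alpha_n\beta_nu_{n+1},\qquad u_n=(1-2\alpha_n\theta_n)+\alpha_n\theta_nu_{n+1}.$$
All terms are nonnegative, and $\alpha_n\theta_n\le\frac12$. So $\sum u_n$ is finite exactly when $\sum(1-2\alpha_n\theta_n)$ is finite. It follows that $\sum(1-\lambda_n)$ is finite exactly when both $\sum(1-2\alpha_n\beta_n)$ and $\sum(1-2\alpha_n\theta_n)$ are finite. ∎

Case (I) contains [16, Theorem 1]. It shows that both monotonicity assumptions can be dropped, that the lower bounds can be replaced by $\sum\alpha_n\beta_n=\infty$, and that either $\delta=0$ or $\gamma=1$ may be allowed. Case (II) gives the exact condition when $\delta=0$ and $\gamma=1$ together and the lower bounds are kept.

## 4. RATE OF CONVERGENCE ANALYSIS

The partial sums $\tau_n$ also determine the worst-case residual of the last iterate.

**Theorem 2:** Assume (a) and (b), let $B=1+b$, and define $\tau_n$ by (4).

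(i) Let $C$ be a convex subset of any normed space, $T:C\to C$ nonexpansive, and $x_0=x_1\in C$. Let $D=\operatorname{diam}(C)<\infty$, or let $D=2\|x_1-z\|$ for some $z\in F(T)$. Whenever $\tau_n>0$, iteration (2) satisfies
$$\max\Big\{\|w_n-Tw_n\|,\ \tfrac12\|x_n-Tx_n\|\Big\}\le\frac{134B^{5/2}D}{\sqrt{\tau_n}}.$$

(ii) For every $n\ge1$ there is a rotation $T$ of the Euclidean plane with $F(T)=\{0\}$ such that, for $x_0=x_1$ of norm one,
$$\|x_n-Tx_n\|\ge\frac1{5\sqrt{B(\tau_n+B)}}.$$

(iii) If, in (i), the space is a Hilbert space, $F(T)\neq\emptyset$ and $\tau_n\to\infty$, then
$$\|w_n-Tw_n\|^2+\|x_n-Tx_n\|^2=o(1/\tau_n).$$

**Proof:** Part (i) follows from (15) and (16).

For (ii), take $\varphi=(4B(\tau_n+B))^{-1/2}\le\frac12$ in (18). Then $|x_n|\ge\frac12$, and
$$|x_n-Tx_n|=2\sin(\varphi/2)\,|x_n|\ge\sin(\varphi/2)\ge\tfrac25\varphi.$$

For (iii), fix $z\in F(T)$ and let $D=2\|x_1-z\|$. Write $\mathbb E_k$ and $\operatorname{Var}_k$ for the mean and variance under $\mu_k$. Lemma 3 gives $\mathbb E_{k+1}\xi_{k+1}=\mathbb E_k\eta_k$, and Lemma 4(i) gives $\operatorname{Var}_{k+1}\xi_{k+1}\le\rho\operatorname{Var}_k\eta_k$. Hence
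$$\begin{aligned}\mathbb E_{k+1}\|\xi_{k+1}-z\|^2&=\mathbb E_k\|\eta_k-z\|^2-\operatorname{Var}_k\eta_k+\operatorname{Var}_{k+1}\xi_{k+1}\\&\le\mathbb E_k\|\xi_k-z\|^2-\tfrac1B\operatorname{Var}_k\eta_k.\end{aligned}$$
Thus $\sum\operatorname{Var}_k\eta_k$ and $\sum\operatorname{Var}_k\xi_k$ are finite.

Put $\omega_k:=\lambda_k(1-\lambda_k)\le\frac14$. Since $\eta_k(i)-\xi_k(i)=m(i)(Tw_k-w_k)$,
$$\omega_kr_k^2=\operatorname{Var}_k(\eta_k-\xi_k)\le2\operatorname{Var}_k\eta_k+2\operatorname{Var}_k\xi_k.$$
Since $\xi_k(2)=w_k$ and $\mu_k(2)=\lambda_k$,
$$\lambda_k\mathbb E_k\|\xi_k-w_k\|^2\le\sum_{i,j}\mu_k(i)\mu_k(j)\|\xi_k(i)-\xi_k(j)\|^2=2\operatorname{Var}_k\xi_k.$$
Therefore $\Gamma_k:=r_k+\mathbb E_k\|\xi_k-w_k\|$ satisfies
$$\sum_{k=1}^\infty\omega_k\Gamma_k^2<\infty.\tag{19}$$

Restart (2) at time $l$ from $\hat x_{l-1}=\hat x_l=w_l$. Applying (10) and Lemma 6(i) to the restarted iteration gives
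$$\|\hat\eta_n(i)-\hat\eta_n(j)\|\le8B^2r_l\qquad(n\ge l).$$
In (17) we now have $\psi_l(i)=\|\xi_l(i)-w_l\|\in[0,D]$. The function $P_{n-1}\cdots P_l\psi_l$ has mean $\mathbb E_l\psi_l$ under $\mu_n$ and oscillation at most $D\rho^{n-l}$. Hence, for $n>l$,
$$e_n\le8B^2r_l+2\mathbb E_l\psi_l+2D\rho^{n-l}\le8B^2\Gamma_l+2D\rho^{n-l}.$$
Fix $K\ge1$ and let $n>2K$. Square this inequality, multiply by $\omega_l$, and sum over $K<l\le n-K$. This gives
$$\Big(\tau_n-\frac K2\Big)e_n^2\le128B^4\sum_{l>K}\omega_l\Gamma_l^2+2BD^2\rho^{2K}.$$
By (16), $e_n\to0$, so the right side bounds $\limsup\tau_ne_n^2$. By (19), it tends to $0$ as $K\to\infty$. Now (15) gives (iii). ∎

**Remark:**

- Under (S1)–(S3) we may take $B=2$, and $\alpha\beta\le\lambda_n\le\gamma$. Theorem 2(i) then gives
$$\|w_n-Tw_n\|^2\le\frac{M}{\alpha\beta(1-\gamma)}\,\frac{\|x_0-z\|^2}{n}$$
with an absolute constant $M$. So the minimum in [16, Theorem 2] can be removed, in every normed space. Our $M$ is large, but it does not depend on $\delta$.

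- For constant $\alpha\in(0,1]$ and $\theta\ge0$, condition (3) cannot be relaxed if all $\beta\in(0,1)$ are to be allowed. Take $T=-I$ on $\mathbb R$ and $x_0=x_1=1$. Then (2) is a linear recurrence, whose monic characteristic polynomial $\chi$ satisfies
$$\chi(1)=2\alpha\beta,\qquad\chi(-1)=2\big(1+\alpha\theta-\alpha\beta(1+2\theta)\big).$$
If $\alpha(1+\theta)>1$ and $\beta$ is close to $1$, then $\chi(-1)<0<\chi(1)$. One root is less than $-1$ and the other is not $1$, so $\{x_n\}$ is unbounded.

- Boundedness of $\{\theta_n\}$ cannot be dropped from Theorem 1. Let $\beta_n=1$, $\alpha_{2k-1}=2^{-k}$, $\alpha_{2k}=\frac12$, $\theta_{2k-1}=0$ and $\theta_{2k}=2^k-1$. Then (3) holds, $\lambda_n\in[0,1]$ and $\lambda_{2k}=\frac12$, so $\tau_n\to\infty$. For $T=-I$, however, $x_{2k+1}=(1-2^{-k})x_{2k-1}$, which does not tend to $0$ when $x_1\ne0$.

- For $\theta_n=0$ and $\alpha_n=1$ we have $\lambda_n=\beta_n$. The criterion becomes Reich's condition, Theorem 2(i) becomes the bound of [6] up to a constant, and Theorem 2(iii) becomes a little-$o$ estimate of the kind proved by Davis and Yin [8].

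## 5. CONCLUDING REMARKS

For bounded parameters satisfying the convexity condition, the series $\sum\lambda_n(1-\lambda_n)$ plays the same role for the inertial iteration (2) that $\sum\beta_n(1-\beta_n)$ plays for (1). Its divergence is equivalent to guaranteed weak convergence in uniformly convex Banach spaces, and its partial sums give the order of the worst-case last-iterate residual. We have not determined the best dependence of the constants on $b$. We also leave open whether the last-iterate bound persists in Hilbert spaces for irregular parameter sequences that violate (b) but still guarantee convergence.
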